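# Simultaneous asymptotic normality of a conditional extreme-value index estimator under random right-censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional extreme-value index describes how the right tail of a response changes with a covariate. For randomly right-censored data, Stupfler (2016) estimated it from the $k$ largest observations in a ball of radius $h$. He proved asymptotic normality at one point, for one deterministic choice of $(k,h)$, in each of the three domains of attraction. We treat this estimator as a random field indexed by the covariate and by the two tuning parameters, which may vary within constant factors. If $k/\log^3(1/h)\to\infty$, the probability that the field stays in a band is approximated, uniformly over all bands, by that of an explicit Gaussian field. We assume uniform bias conditions with an additional logarithmic factor, local homogeneity of the tails, a positive continuous covariate density, and a tail censoring proportion bounded away from 0 and 1. On a region with nonempty interior, the condition on $k$ is also necessary for the approximation to hold for both the standardized and the studentized estimator. We deduce simultaneous confidence bands which remain valid after any data-driven choice of tuning parameters in the permitted range. At a single point we obtain a Cramér-type expansion which contains the original theorem.

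**AMS Subject Classifications:** 62G32, 62G15, 62G20, 62N01, 60F10.

**Keywords:** Extreme-value index, random covariate, random right-censoring, Gaussian approximation, confidence band.

## 1 Introduction

Questions about exceptionally long survival times or exceptionally large insurance claims concern the right tail of a variable $Y$. When $Y$ belongs to a max-domain of attraction, this tail is summarized by the extreme-value index $\gamma_Y$. The index is positive in the Fréchet domain, negative in the Weibull domain and zero in the Gumbel domain; see de Haan and Ferreira [14].

Such data are often right-censored. Einmahl et al. [10] corrected classical estimators, including the moment estimator of Dekkers et al. [9], by dividing them by the proportion of uncensored extremes. Bladt and Rodionov [5] developed an approach through Kaplan–Meier integrals. With a covariate, the target is a function $x\mapsto\gamma_Y(x)$. Ndao et al. [17] and Goegebeur et al. [12] obtained pointwise results for heavy tails, and Stupfler [20, Theorem 2] proved pointwise asymptotic normality in all three domains. Other models for heterogeneous censored extremes are studied by Bladt and Øhlenschlæger [4] and Bladt and Henningsen [3].

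A pointwise theorem cannot tell whether an estimated curve varies significantly. Nor does it cover tuning parameters selected from the data. For uncensored heavy tails, Goegebeur et al. [13] give uniform rates of consistency, and de Haan and Zhou [15] give a functional limit theorem for the integrated index. We know of no simultaneous distributional result for the estimator of [20].

General high-dimensional central limit theorems do not identify the right condition for such a result. For subexponential summands with arbitrary covariance, the bound of Chernozhukov et al. [7] requires a sample size beyond the fifth power of the logarithm of the dimension. The sharper bounds in [8] and [11] require nondegeneracy. Here neighboring coordinates are almost perfectly correlated, thresholds are random, and the influence function is not subexponential when the index is nonnegative.

Under the bias and homogeneity conditions of Section 2, we prove a Gaussian approximation over all bands, jointly in the covariate and in tuning parameters varying within constant factors, as soon as
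$$k/\log^3(1/h)\to\infty. \tag{1}$$
On a region with nonempty interior, (1) is necessary if the approximation is to hold with both the true and the estimated standard error. Having $\log(1/h)$ rather than $\log n$ in (1) matters in the Gumbel domain, where the bias condition may require $k=o(\log^2n)$.

Maximal deviations of smoothers go back to Bickel and Rosenblatt [2]. Our proofs use Cramér's change of measure (see Petrov [18]) and Pickands' double sum method (see Piterbarg [19]), which Chan and Lai [6] extended to asymptotically Gaussian fields. For sums with independent coordinates, skewness is known to obstruct Gaussian approximation at the third power of the logarithm; see Koike [16, Proposition 2.1]. Our necessity proof adapts that argument.

Section 2 sets out the hypotheses and Section 3 the statistics. The results are in Section 4, examples in Section 5 and proofs in Section 6.

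## 2 Framework

Consider $n$ independent copies of $(X,Y,C)\in\mathbb R^d\times(0,\infty)^2$. The space $\mathbb R^d$ carries an arbitrary norm, with closed balls $B(x,h)$ and unit ball of volume $\mathcal V$. Given $X$, the variables $Y$ and $C$ are independent and have continuous distribution functions. Only $X$, $T=Y\wedge C$ and $\delta=\mathbb 1_{\{Y\le C\}}$ are observed.

Let $\overline F_T(\cdot|x)$ be the survival function of $T$ given $X=x$, let $U_T(\cdot|x)$ be the left-continuous inverse of $1/\overline F_T(\cdot|x)$, and put $p(t|x)=\mathbb P(\delta=1\mid T=t,X=x)$. Conditioning on $X\in B(x,h)$ instead defines $\overline F_{T,h}$, $U_{T,h}$ and $p_h$.

Write $p(x)$ for the limiting proportion of uncensored observations in the tail and $\gamma_T(x)=p(x)\gamma_Y(x)$ for the index of $T$. We work on a bounded Borel set $\Omega$ on which $\theta=(\gamma_T,p)$ is Borel and stays in a compact subset of $\mathbb R\times(0,1]$.

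Let $k\to\infty$ be integers, let $h\to0$, and fix $D\ge1$. For
$$\tau=(x,r,w)\in\mathbb T:=\Omega\times[1,D]\times[1/D,1]$$
set
$$h_\tau=rh,\qquad k_\tau=\lfloor wk\rfloor,\qquad B_\tau=B(x,h_\tau),\qquad t_\tau=n\,\mathbb P(X\in B_\tau)/k_\tau .$$
We identify $x$ with $(x,1,1)$. Put $\gamma_+=\gamma\vee0$, $\gamma_-=\gamma\wedge0$ and $L_\gamma(s)=\int_0^se^{\gamma_-v}dv$. Given constants $q_\tau>0$, define
$$y_\tau(t)=\frac1{q_\tau}\log\frac{t}{U_{T,h_\tau}(t_\tau|x)},\qquad \widetilde U_\tau(s)=y_\tau\big(U_{T,h_\tau}(t_\tau e^s|x)\big).$$
The hypotheses involve a sequence $\ell\to\infty$, a constant $\eta\in(0,1/2)$ and $S=(1+\eta)\log k+\ell$.

**(C1)** We have $\inf_\tau t_\tau\to\infty$. There are $q_\tau>0$ and $\beta=o((k\ell)^{-1/2})$ such that, for all $\tau\in\mathbb T$ and $s\in[-\eta,S]$,
$$|q_\tau-\gamma_T(x)_+|\le\beta,\qquad |\widetilde U_\tau(s)-L_{\gamma_T(x)}(s)|\le1\wedge\beta e^{s/8},$$
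$$|p_{h_\tau}(U_{T,h_\tau}(t_\tau e^s|x)|x)-p(x)|\le\beta .$$

**(C2)** The covariate has a positive continuous density on a neighborhood of $\overline\Omega$, and $\sup_\Omega p<1$. For every $R$, uniformly in $x\in\Omega$, $x'\in B(x,Rh)$ and $s\in[-\eta,S]$,
$$\frac{|y_x(U_T(t_xe^s|x'))-L_{\gamma_T(x)}(s)|+|p(U_T(t_xe^s|x')|x')-p(x)|}{1+|s|}\to0 .$$

Condition (C1) controls the bias and, like conditions (15) and (16) of [20], concerns the law of the data in a whole ball. Condition (C2) requires no rate, and is used only for simultaneous results.

## 3 The estimators

Let $T_{(1)}>T_{(2)}>\cdots$ be the responses whose covariates lie in $B_\tau$, with indicators $\delta_{(i)}$. Put
$$M^{(j)}=\frac1{k_\tau}\sum_{i=1}^{k_\tau}\Big(\log\frac{T_{(i)}}{T_{(k_\tau+1)}}\Big)^j,\qquad \widehat p(\tau)=\frac1{k_\tau}\sum_{i=1}^{k_\tau}\delta_{(i)} .$$
The estimator of [20] is $\widehat\gamma_Y=\widehat\gamma_T/\widehat p$, where
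$$\widehat\gamma_T(\tau)=M^{(1)}+1-\frac12\Big(1-\frac{(M^{(1)})^2}{M^{(2)}}\Big)^{-1}.$$
Undefined statistics are set to zero. With $\bar p=(1-p)/p$, the asymptotic variance is $\sigma^2(\gamma,p)=p^{-2}(V(\gamma)+\gamma^2\bar p)$, where
$$V(\gamma)=1+\gamma^2\quad(\gamma\ge0),\qquad V(\gamma)=\frac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)}\quad(\gamma<0).$$
Writing $\widehat\theta=(\widehat\gamma_T,\widehat p)$, we study
$$Z(\tau)=\sqrt{k_\tau}\,\frac{\widehat\gamma_Y(\tau)-\gamma_Y(x)}{\sigma(\theta(x))},\qquad \widehat Z(\tau)=\sqrt{k_\tau}\,\frac{\widehat\gamma_Y(\tau)-\gamma_Y(x)}{\sigma(\widehat\theta(\tau))}.$$

The influence function of the moment estimator is
$$\varphi_\gamma(y)=\gamma_+(y-1)+(1-\gamma_-)(1-2\gamma_-)\Big[1-2(1-\gamma_-)y+\tfrac12(1-\gamma_-)(1-2\gamma_-)y^2\Big].$$
If $s$ is standard exponential, $\varphi_\gamma(L_\gamma(s))$ has mean $0$ and variance $V(\gamma)$.

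Let $W,W'$ be independent Gaussian white noises on $\mathbb R^d\times\mathbb R$ with control measure $\mathcal V^{-1}e^{-s}dz\,ds$. With $s_\tau=\log(r^d/w)$ and $(\gamma,p)=\theta(x)$, define the unit-variance field
$$G_\theta(\tau)=\frac1{p\,\sigma(\gamma,p)\sqrt w}\int_{B(x/h,r)\times(s_\tau,\infty)}\Big[\varphi_\gamma(L_\gamma(s-s_\tau))\,dW-\gamma\sqrt{\bar p}\,dW'\Big].$$
We use a version of the right-hand side which is continuous in $(\tau,\gamma,p)$. For $D=1$ and any constant $\theta$, it has the law of the parameter-free field
$$G_0(x)=W\big(B(x/h,1)\times(0,\infty)\big).$$

## 4 Main results

### 4.1 Pointwise normality and moderate deviations

Let $\Psi$ be the standard normal survival function, and set
$$\kappa(\gamma,p)=\frac{\Gamma(\gamma)+6\gamma V(\gamma)\bar p+\gamma^3\bar p(1+5\bar p)}{6p^3\sigma^3(\gamma,p)}. \tag{2}$$
Here $\Gamma(\gamma)=2(\gamma^3-1)$ for $\gamma\ge0$, while for $a>0$
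$$\Gamma(-a)=-\frac{2(1+a)^3(1+2a)\,P(a)}{(1+3a)^2(1+4a)^2(1+5a)(1+6a)},$$
$$P(a)=1+47a+307a^2+893a^3+2488a^4+4928a^5+6672a^6+5040a^7 .$$

**Theorem 1.** *Assume (C1) with $D=1$. There is $c_0>0$ such that, uniformly in $x\in\Omega$ and $0\le u\le\sqrt\ell\wedge c_0k^{1/6}$,*
$$\mathbb P(\pm Z(x)>u)=\Psi(u)\exp\Big(\pm\kappa(\theta(x))\frac{u^3}{\sqrt k}\Big)(1+o(1)).$$
*If $\inf_\Omega\gamma_T>0$, the same holds for $\widehat Z$, with $\kappa$ replaced by*
$$\widetilde\kappa=\kappa-\sigma^{-2}\big(p^{-1}V\,\partial_\gamma\sigma-\gamma\bar p\,\partial_p\sigma\big).$$

By Proposition 1 below, taking $u$ fixed and $\Omega=\{x\}$ recovers Theorem 2 of [20] under its own hypotheses.

The function $\kappa$ is continuous, and negative for $\gamma\le0$. For $\gamma>0$ we have $\sigma^2=p^{-2}+\gamma^2p^{-3}$, so that $\widetilde\kappa<\kappa$. These facts give the necessity part of the next theorem.

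### 4.2 Simultaneous normality

A *band* is a pair of Borel functions $g_-:\mathbb T\to[-\infty,\infty)$ and $g_+:\mathbb T\to(-\infty,\infty]$. Let
$$\mathfrak d(Z,G)=\sup_{g_-,g_+}\big|\mathbb P(g_-\le Z\le g_+\text{ on }\mathbb T)-\mathbb P(g_-\le G\le g_+\text{ on }\mathbb T)\big|.$$
These events are measurable on the completed probability space.

**Theorem 2.** *Assume (C1) and (C2) with $\ell=3d\log(1/h)$.*

1. *If (1) holds, then*
$$\mathfrak d(Z,G_\theta)\to0\quad\text{and}\quad\mathfrak d(\widehat Z,G_\theta)\to0. \tag{3}$$
*Here $G_\theta$ may be replaced by $G_{\theta_n}$ for any deterministic Borel functions with $\sup_\Omega|\theta_n-\theta|=o(1/\ell)$. If $D=1$, it may be replaced by $G_0$.*

2. *If $\Omega$ has nonempty interior and (1) fails, then at least one convergence in (3) fails. If moreover $\gamma_T\le0$ on $\Omega$, the first one fails.*

Let $\widehat c_\alpha$ be the $(1-\alpha)$-quantile, given the data, of $\sup_{\mathbb T}|G_{\widehat\theta}|$. Here the parameter function is $x\mapsto\widehat\theta(x,1,1)$ and the noises are independent of the data.

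**Corollary 1.** *Under the hypotheses of Theorem 2 and (1), for every $\alpha\in(0,1)$,*
$$\mathbb P\Big(|\widehat\gamma_Y(\tau)-\gamma_Y(x)|\le\widehat c_\alpha\,\sigma(\widehat\theta(\tau))/\sqrt{k_\tau}\ \text{ for all }\tau\in\mathbb T\Big)\to1-\alpha .$$
*If $\Omega$ has nonempty interior, then $\widehat c_\alpha/\sqrt{2d\log(1/h)}\to1$ in probability, whatever the value of $D$.*

One may therefore choose $r$ and $w$ from the data in any way, separately at each $x$. The resulting band has asymptotic coverage at least $1-\alpha$, and the selection does not affect the critical value to first order. This covers the rule in [20, Section 5.2] once its search is restricted to the ranges defining $\mathbb T$. For $D=1$, the quantile of $\sup_\Omega|G_0|$ can be used instead.

### 4.3 Checking the hypotheses

Theorem 2 of [20] assumes $k\to\infty$, $t_x\to\infty$, and a second-order condition on $U_T(\cdot|x)$ with parameters $\gamma_T(x)\ne\rho_T(x)$ and auxiliary functions $a_T,A_T$. It also assumes that
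$$|Q_T(t_x|x)|+\frac{U_T(t_x|x)}{a_T(t_x|x)}\sup_z\Big|\log\frac{U_{T,h}(z|x)}{U_T(z|x)}\Big|+\sup_z|p_h(U_{T,h}(z|x)|x)-p(x)| \tag{4}$$
is $o(k^{-1/2})$. Here $Q_T$ is the second-order function of $\log U_T$ specified in [20], and $z$ ranges over $[t_x/(1+\eta_0),(kt_x)^{1+\eta_0}]$ for some $\eta_0>0$.

**Proposition 1.**

1. *Under the hypotheses of [20, Theorem 2], condition (C1) holds with $\Omega=\{x\}$, $D=1$ and some $\ell\to\infty$.*

2. *Assume the first sentence of (C2) and $\inf_\Omega t_x\to\infty$. Let $q(z|x)=z\,\partial_z\log U_T(z|x)$ be positive and continuously differentiable in $z$. Suppose that for every $R$ there is $\varepsilon_n$, with $\varepsilon_n(\sqrt{k\ell}+\ell^2)\to0$, which bounds*
$$|q(z|x)-\gamma_T(x)_+|,\qquad|z\,\partial_z\log q(z|x)-\gamma_T(x)_-|,$$
$$\frac1{q(t_x|x)}\Big|\log\frac{U_T(z|x')}{U_T(z|x)}\Big|,\qquad|p(t|x')-p(x)|$$
*for $x\in\Omega$, $x'\in B(x,Rh)$, $z\in[t_x/2,Rt_xe^S]$ and $U_T(t_x/2|x')\le t<U_T(\infty|x')$. Then (C1) and (C2) hold for every $D$.*

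## 5 Examples

We apply part 2 of Proposition 1 in each domain. The covariate density is as in (C2), $nh^d/k\to\infty$, and all parameter functions are Lipschitz and bounded away from zero near $\overline\Omega$.

**Fréchet case.** Let $Y$ and $C$ be conditionally Pareto with indices $\gamma_Y(x)$ and $\gamma_C(x)$. Then $U_T(z|x)=z^{\gamma_T(x)}$ and $p(t|x)=p(x)$, so $\varepsilon_n=O(h\log n)$.

**Weibull case.** Let the conditional survival functions be $(1-t/b(x))^{-1/\gamma_Y(x)}$ and $(1-t/b(x))^{-1/\gamma_C(x)}$, with negative indices. Then $U_T(z|x)=b(x)(1-z^{\gamma_T(x)})$, $p(t|x)=p(x)$ and, when $h\log n\to0$,
$$\varepsilon_n=O\Big(h\log n+\sup_\Omega\big[t_x^{\gamma_T(x)}+ht_x^{-\gamma_T(x)}\big]\Big).$$
In these two cases, suitable powers of $n$ for $k$ and $h$ satisfy all the hypotheses, including (1).

**Gumbel case.** As in [20, Section 5.1], let both survival functions be $2/(1+e^{a(x)t})$. Then $p=1/2$ and $U_T(z|x)=\log(2\sqrt z-1)/a(x)$. For $h=(\log n)^{-2}$ and $k\le\log^2n$, differentiation gives $\varepsilon_n=O(1/\log n)$. The hypotheses of Theorem 2 thus hold if $k=o(\log^2n/\log\log n)$. In this range, on a set with nonempty interior, (3) holds if and only if $k/(\log\log n)^3\to\infty$.

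## 6 Proofs

The letters $K$ and $c$ denote large and small positive constants which may change from line to line. Bounds hold for all large $n$. Uniform statements are proved along arbitrary sequences of points, levels and bands, passing to subsequences when needed.

We first give the form of Cramér's argument used in both theorems.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_k$ be i.i.d. centered vectors of fixed dimension, whose law may depend on $n$, with covariance matrix $\Sigma$. Put $\Xi=k^{-1/2}\sum_i\zeta_i$. Let $b$ be bounded with $b'\Sigma b\ge1/2$, and let $u\to\infty$ with $u=O(k^{1/6})$. Assume $\mathbb E[(1+|\zeta_1|^4)e^{u|b\cdot\zeta_1|/\sqrt k}]\le K$, and put*
$$\Psi^*=\Psi(u)\exp\Big(\frac{u^2}2(b'\Sigma b-1)+\frac{u^3}{6\sqrt k}\mathbb E(b\cdot\zeta_1)^3\Big),\qquad A_m=\{b\cdot\Xi>u-m/u\}.$$
*Then, for all real $m$,*
$$\mathbb P(A_m)\le K\Psi^*e^m,\qquad\mathbb P(A_m,\ |\Xi-u\Sigma b|>u^{3/4})\le Ku^{-1/2}\Psi^*e^m .$$
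*If $b'\Sigma b=1+O(u^{-2})$, then $\mathbb P(A_m)\sim\Psi^*e^m$ uniformly for bounded $m$.*

**Proof.** Let $\widetilde{\mathbb P}$ have density proportional to $e^{ub\cdot\Xi}$. Expand the cumulant generating function to third order, with remainder $O(u^4/k)$. For every event $A$ this gives
$$\mathbb P(A)=(1+o(1))\sqrt{2\pi}\,u\,\Psi^*\,\widetilde{\mathbb E}\big[e^{-u(b\cdot\Xi-u)}\mathbb 1_A\big].$$
Under $\widetilde{\mathbb P}$ the $\zeta_i$ are i.i.d. with bounded third moments, and $\Xi$ has mean $u\Sigma b+O(u^2/\sqrt k)$ and covariance $\Sigma+o(1)$.

By the Berry–Esseen theorem, $b\cdot\Xi$ lies in any interval of length $1/u$ with $\widetilde{\mathbb P}$-probability at most $K/u$. Summing over such intervals gives the first bound. Chebyshev's inequality gives the second.

In the last case, $b\cdot\Xi-u$ has mean $o(1)$ and variance $1+o(1)$ under $\widetilde{\mathbb P}$. By integration by parts, replacing its law by the normal one changes the expectation by $O(k^{-1/2})=o(1/u)$. The normal integral is asymptotic to $e^m/(\sqrt{2\pi}u)$. ∎

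For $(\gamma,p)=\theta(x)$, define
$$\Phi(m)=\frac{\gamma_+m_1+1-\frac12(1-m_1^2/m_2)^{-1}}{m_3},\qquad\mu=\Big(\frac1{1-\gamma_-},\frac2{(1-\gamma_-)(1-2\gamma_-)},p\Big).$$
Then $\Phi(\mu)=\gamma_Y(x)$. The vector $\mu$ is the mean of $(y,y^2,\delta)$ under the *limit law*, in which $y$ is the image under $L_\gamma$ of a standard exponential variable and $\delta$ is an independent Bernoulli$(p)$ variable. Differentiation gives
$$\psi_\theta(y,\delta):=\frac{\varphi_\gamma(y)-\gamma(\delta-p)/p}{p\sigma}=\frac{\nabla\Phi(\mu)}\sigma\cdot\big((y,y^2,\delta)-\mu\big)=\frac{\nabla\Phi(\mu)}\sigma\cdot(y-1,\,y^2-2\mu_1,\,\delta-p). \tag{5}$$
This function has variance one under the limit law.

**Proof of Theorem 1.** Condition (C1) is preserved when $\ell$ decreases. We may thus assume $\ell\le c_0^2k^{1/3}$, and then $\beta\ge1/k$.

For $X_i\in B(x,h)$ put $s_i=-\log(t_x\overline F_{T,h}(T_i|x))$, and let $\widehat s$ be the $(k+1)$-th largest of these values. The expected number of $s_i$ above $s$ is $ke^{-s}$, so $|\widehat s|\le\eta/2$ outside an event of probability $2e^{-ck}$. Given $\widehat s$, the $k$ observations above it, taken in random order, are i.i.d., and $e_i=s_i-\widehat s$ is standard exponential.

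Condition also on $\max_i s_i\le S$. This preserves independence, and fails with probability at most $ke^{\eta-S}\le Ke^{-\ell}$. By (C1),
$$y_i:=e^{-\gamma_-\widehat s}\big(\widetilde U_x(s_i)-\widetilde U_x(\widehat s)\big)=L_\gamma(e_i)+O(1\wedge\beta e^{e_i/8}).$$
The moments of $(y_i,y_i^2,\delta_i)$ of order at most three therefore differ by $O(\beta)$ from those of the limit law.

Let $\zeta_i$ be these vectors, centered, and let $b=\nabla\Phi(\mu)/\sigma$. We have $|\zeta_i|\le K(1+e_i^2)$ and $uS/\sqrt k\le c_0^3+o(1)$. For $c_0$ small, it follows that
$$u(1+|b|)|\zeta_i|/\sqrt k\le1+e_i/4 .$$
Suppose $u\to\infty$. Then Lemma 1 applies, and Chernoff's bound gives $|\Xi|\le Ku$ outside an event of probability $Ke^{-u^2}$. All the exceptional probabilities so far are $o(\Psi(u))$.

Let $H$ be the Hessian of $\Phi$ at $\mu$. Since $q_xe^{\gamma_-\widehat s}=\gamma_++O(\beta)$, Taylor's formula yields, on $\{|\Xi|\le Ku\}$,
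$$Z(x)=b\cdot\Xi+\frac{\Xi'H\Xi}{2\sigma\sqrt k}+O\Big(\frac{u^3}k+\beta\sqrt k\Big).$$
The remainder is $o(1/u)$. Hence $u(Z-b\cdot\Xi)$ is bounded on this event. When $|\Xi-u\Sigma b|\le u^{3/4}$, it equals $u^3(\Sigma b)'H\Sigma b/(2\sigma\sqrt k)+o(1)$. Lemma 1 now gives the expansion of the upper tail, with
$$6\sigma^3\kappa=\mathbb E(\nabla\Phi\cdot\zeta)^3+3(\Sigma\nabla\Phi)'H\Sigma\nabla\Phi \tag{6}$$
evaluated under the limit law. Replacing $\Phi$ by $-\Phi$ treats the lower tail. For bounded $u$, Lyapunov's theorem and the delta method suffice.

The quantity $u(\widehat Z-Z)$ is also bounded on $\{|\Xi|\le Ku\}$. When $|\Xi-u\Sigma b|\le u^{3/4}$, we have $Z\sim u$ and
$$\widehat\theta-\theta=\frac u{\sigma\sqrt k}\big[(V/p,-\gamma\bar p)+o(1)\big].$$
Since $\sigma$ is smooth for $\gamma>0$, this gives $u(\widehat Z-Z)=(\widetilde\kappa-\kappa)u^3/\sqrt k+o(1)$, and the claim for $\widehat Z$ follows.

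It remains to evaluate (6). Let $\Gamma$ be the right-hand side of (6) computed for the numerator of $\Phi$. The variable $\delta$ is independent of $y$ and has third cumulant $p(1-p)(1-2p)$. The quotient rule therefore gives
$$6p^3\sigma^3\kappa=\Gamma-\gamma^3\bar p(\bar p-1)+6\gamma V\bar p+6\gamma^3\bar p^2,$$
which is (2).

For $\gamma\ge0$ we have $\mathbb E\varphi_\gamma^3=2\gamma^3+6\gamma^2+12\gamma+10$ and $\mathbb E[\varphi_\gamma\,(y,y^2)]=(\gamma,4\gamma+2)$. The Hessian of the numerator has rows $(-10,3)$ and $(3,-1)$. Hence $\Gamma=2(\gamma^3-1)$.

For $\gamma=-a<0$, put $a_j=1+ja$ and rescale $y$ to have mean one, so that $\mathbb Ey^j=j!\,a_1^j/(a_1\cdots a_j)$. The numerator is $\frac12-\frac12(m_2/m_1^2-1)^{-1}$. The ratio $m_2/m_1^2$ has influence function $\chi=y^2-2my+m$, where $m=2a_1/a_2$. The chain rule gives
$$\Gamma=\frac{a_2^6}8\Big[\mathbb E\chi^3-6m(\mathbb E\chi y)^2-12\,\mathbb E\chi y\,\mathbb E\chi^2-6a_2(\mathbb E\chi^2)^2\Big],$$
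with
$$\mathbb E\chi y=-\frac{4aa_1}{a_2^2a_3},\qquad\mathbb E\chi^2=\frac{4a_1^2(1+a+6a^2)}{a_2^3a_3a_4},\qquad\mathbb E\chi^3=\frac{16a_1^3(5-20a+31a^2-4a^3+60a^4)}{a_2^4a_3a_4a_5a_6}.$$
Substitution gives the stated formula. ∎

This proof applies unchanged to a sample of Poisson size with mean $n$.

We turn to Theorem 2. In Lemmas 2 to 6 we assume its hypotheses and (1). We take $\beta\ge1/k$ and note that $\beta=o(\ell^{-2})$. The sample is replaced by a Poisson process $\Pi$ whose mean measure $\Lambda$ is $n$ times the law of $(X,T,\delta)$. Write
$$\lambda=\Lambda/k,\qquad\nu(f)=k^{-1/2}\int f\,d(\Pi-\Lambda),\qquad\|f\|_2^2=\int f^2d\lambda,$$
$$\rho(\tau,\tau')=\|x-x'\|/h+|r-r'|+|w-w'|.$$

Fix $x_0\in\Omega$, possibly depending on $n$, and consider the indices $\tau$ with $\|x-x_0\|\le Rh$, where $R$ is fixed. Attach to each observation
$$z=\frac{X-x_0}h,\qquad s=-\log\big(t_{x_0}\overline F_T(T|X)\big),\qquad y=y_{x_0}(T),\qquad\xi=(1,y,y^2,\delta).$$
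Let $L=L_{\gamma_T(x_0)}$ and $\mathcal D=\{\|z\|\le K,\ -\eta\le s\le S\}$. By (C2), on $\mathcal D$:

- $(z,s)$ has $\lambda$-density $(1+o(1))e^{-s}/\mathcal V$;
- $y=L(s)+o(1+|s|)$;
- the conditional mean of $\delta$ is $p(x_0)+o(1+|s|)$.

Removing these error terms defines the *limit model*, whose quantities carry a superscript $\circ$. For $v\ge-3\eta/4$ and bounded $(z_0,r)$, the set
$$E(z_0,r,v)=\{\|z-z_0\|\le r,\ y>v,\ s\le S\}$$
lies in $\mathcal D$, because $L(-\eta)\le-\eta$. For $N\subset\mathcal D$ put $|N|=\int_Ne^{s/2}d\lambda$.

Call $f$ *admissible* if $|f|\le K(1+s^2)\mathbb 1_{\mathcal D}$. Since $\sqrt\ell\,S/\sqrt k\to0$, such a function satisfies
$$a|f|/\sqrt k\le1+|s|/4\qquad\text{whenever }a=O(\sqrt\ell). \tag{7}$$
Split $\Pi$ into $k$ independent Poisson processes with mean measure $\lambda$. Campbell's formula and (7) then show that $\nu$ of a vector of admissible functions satisfies the moment condition of Lemma 1 for $u^2\le\ell$. The cubic term in $\Psi^*$ is then $o(1)$.

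**Lemma 2.** *Let $1\le u\le\sqrt\ell$ and $|N|\le K/u^2$. Let*
$$\mathcal Y(z_0,r,v)=u\,\nu(\xi\mathbb 1_{E(z_0,r,v)\cap N}),$$
*where $(z_0,r)$ ranges over a set of diameter at most $K/u^2$ and $v\ge-3\eta/4$.*

1. *If $a>0$ and $au=O(\sqrt\ell)$, then $\log\mathbb E\exp(a\sup|\mathcal Y|)\le K(a+a^2)$. The same bound holds for $u|\nu(f\mathbb 1_N)|$ with $f$ admissible.*
2. *Restrict $v$ to an interval of length at most $K/u^2$. Suppose that, for each fixed $\varepsilon>0$, varying the parameters over a set of diameter $\varepsilon^2/u^2$ changes $E\cap N$ only inside a set $N'$ with $|N'|\le(K\varepsilon^2+o(1))/u^2$. Then $\mathcal Y$ is asymptotically equicontinuous in $u^2(z_0,r,v)$, and its finite-dimensional laws are asymptotically Gaussian.*

**Proof.** Let $M=\sup_{f\in\mathcal F}|\nu(f)|$ for a class with bounded envelope $F$ supported in $\mathcal D$. We use two known inequalities:
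$$\mathbb EM\le K\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(t,\mathcal F,\|\cdot\|_2)}\,dt,$$
$$\log\mathbb Ee^{a(M-\mathbb EM)}\le\int\Big(e^{aF/\sqrt k}-1-\frac{aF}{\sqrt k}\Big)d\Lambda .$$
The first is [21, Theorem 2.14.2], applied conditionally on the number of points. The second follows by Herbst's argument from Wu's inequality [22], because adding a point changes $M$ by at most $F/\sqrt k$. That inequality states that $\operatorname{Ent}(e^Q)\le\mathbb E[e^Q\int(\Delta e^\Delta-e^\Delta+1)d\Lambda]$, where $\Delta$ is the change in the functional $Q$ on adding a point.

Take $F=K(1+s^2)\mathbb 1_N$. By (7), the second right-hand side is at most $Ka^2|N|$. Divide the range of $(z_0,r)$ into cubes of side $t^2/u^2$, and the range of $v$ at the quantiles of $y$ under $F^2d\lambda$. This gives at most $(K/t)^K$ brackets of size $Kt/u$, and part 1 follows.

For the oscillation of $\mathcal Y$ over a set of diameter $\varepsilon^2/u^2$, the same inequalities bound the logarithmic moment by
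$$K\big(a\varepsilon\sqrt{\log(e/\varepsilon)}+a^2\varepsilon^2\big).$$
Take $a=1/\varepsilon$ and a union bound over $K\varepsilon^{-2(d+2)}$ such sets to obtain equicontinuity. Lyapunov's condition holds because the sum of third absolute moments is $O(u/\sqrt k)$. ∎

Write $y_\tau=(y-v_\tau)/a_\tau$, $z_\tau=(x-x_0)/h$ and $E_\tau=E(z_\tau,r,v_\tau)$. Define $f_\tau$ and its coefficient vector $b_\tau\in\mathbb R^4$ by
$$f_\tau=w^{-1/2}\psi_{\theta(x)}(y_\tau,\delta)\mathbb 1_{E_\tau}=(b_\tau\cdot\xi)\mathbb 1_{E_\tau}.$$
In the limit model, $v_\tau^\circ=L(s_\tau)$ and $a_\tau^\circ=L'(s_\tau)$, and $b_\tau^\circ$ is defined from these and $\theta(x_0)$.

**Lemma 3.** *Uniformly in $\tau,\tau'$, with $\rho=\rho(\tau,\tau')$, we have $\theta(x)-\theta(x')=o(\rho+1/\ell)$. The vector $(v_\tau,a_\tau,b_\tau)-(v_\tau^\circ,a_\tau^\circ,b_\tau^\circ)$ is $o(1)$, and its increment between $\tau$ and $\tau'$ is $o(\rho+1/\ell)$.*

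**Proof.** Put $H_\tau(v)=r^{-d}\lambda(X\in B_\tau,\ y>v)$. The function $r^{-d}\mathbb 1_{B(z_\tau,r)}-r'^{-d}\mathbb 1_{B(z_{\tau'},r')}$ has integral zero and $L^1$ norm $O(\rho)$. By (C2), locally uniformly in $s>-\eta$,
$$H_\tau(L(s))\to e^{-s},\qquad(H_\tau-H_{\tau'})(L(s))=o(\rho). \tag{8}$$
By definition,
$$H_\tau\big(v_\tau+a_\tau\widetilde U_\tau(s)\big)=e^{-s-s_\tau}(1+O(1/k)).$$
Thus $v_\tau+a_\tau\widetilde U_\tau(s)=L(s+s_\tau)+o(1)$ for $s=0,1,2$. The ratio of the two successive increments of $L_\gamma$ on these points is $e^{\gamma_-}$. With (C1), we deduce that $v_\tau-v^\circ_\tau$, $a_\tau-a_\tau^\circ$ and $\gamma_T(x)_--\gamma_T(x_0)_-$ tend to zero.

Assume, as we may, that $t:=s_\tau-s_{\tau'}\ge0$. The second part of (8) and (C1) give
$$v_\tau+a_\tau L_{\gamma_T(x)}(s)=v_{\tau'}+a_{\tau'}L_{\gamma_T(x')}(s+t)+o(\rho+1/\ell),\qquad s=0,1,2 .$$
Up to errors $o(\rho+1/\ell)$, it follows that
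$$\gamma_T(x)_-=\gamma_T(x')_-,\qquad v_\tau=v_{\tau'}+a_{\tau'}L_{\gamma_T(x')}(t),\qquad a_\tau=a_{\tau'}L'_{\gamma_T(x')}(t).$$
The limit quantities satisfy the last two relations exactly, with $L$ in place of $L_{\gamma_T(x')}$. As $t=O(\rho)$, this proves the claims for $v$ and $a$.

Now take $\tau=x$ and $\tau'=x'$. Since $q_x/q_{x'}=a_x/a_{x'}$, (C1) gives the claim for $\gamma_T(\cdot)_+$. Also
$$p(x)=\lambda(X\in B_x,\ y>v_x,\ \delta=1)+O(\beta).$$
Replacing $B_x$ by $B_{x'}$ costs $o(\rho)$, as in (8). Replacing then $v_x$ by $v_{x'}$ costs at most $|H_{x'}(v_x)-1|=o(\rho)$. This proves the claim for $p$.

Finally, $b_\tau$ is Lipschitz in $\theta(x)$ and differentiable in $(w,v_\tau,a_\tau)$, with derivatives continuous in all its arguments. The claim for $b$ follows. ∎

**Lemma 4.** *Let $u\to\infty$ and $u^2\le\ell$. Outside an event of probability $Ke^{-u^2}$, the following hold uniformly. We have $|\nu(\xi\mathbb 1_{E(z_0,r,v)})|\le Ku$. Each $B_\tau$ contains more than $k_\tau$ points with $y>-3\eta/4$. Moreover $|\widehat\theta(\tau)-\theta(x)|\le Ku/\sqrt k$, and*
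$$Z(\tau)=\nu(f_\tau)+O(\omega_\tau)+o(1/u), \tag{9}$$
*where*
$$\omega_\tau=\sup_{|v-v_\tau|\le Ku/\sqrt k}\big|\nu(\xi\mathbb 1_{E(z_\tau,r,v)})-\nu(\xi\mathbb 1_{E_\tau})\big|.$$
*Formula (9) also holds for $\widehat Z$. In addition, $\|f_\tau\|_2^2=1+O(\beta)$.*

**Proof.** The first bound follows from Lemma 2 at scale $1$, with $N=\mathcal D$ and $a=u$. We also exclude the event that some point has $\|z\|\le K$ and $s>S$. Its probability is at most $Kke^{-S}\le Ke^{-\ell}$.

The truncation $s\le S$ and the truncation in (C1) at $\tau$ differ on a set of $\lambda$-measure $O(e^{-S})$, on which $|y_\tau|\le KS$. So by (C1), the first and second moments of $(y_\tau,y_\tau^2,\delta)$ under $k_\tau^{-1}\Lambda$ on $E_\tau$ are those of the limit law, up to $O(\beta)$. This proves the last claim.

Write $\nu_\tau=(\sqrt k/k_\tau)\nu$ and $\varepsilon=\beta+u^2/k$. By (C1), the expected number of points in $B_\tau$ with $y_\tau>-\eta/2$ is at least $(1+c)k_\tau$. The actual number therefore exceeds $k_\tau$. By Lemma 3, these points have $y>-3\eta/4$.

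Let $\widehat y$ be the $(k_\tau+1)$-th largest value of $y_\tau$ in $B_\tau$, and define $\widehat s$ by $\Lambda(X\in B_\tau,y_\tau>\widehat y)=k_\tau e^{-\widehat s}$. Put
$$J=\mathbb 1_{\{X\in B_\tau,\,s\le S\}}\big(\mathbb 1_{\{y_\tau>\widehat y\}}-\mathbb 1_{\{y_\tau>0\}}\big).$$
Counting the points above $\widehat y$ gives $1-e^{-\widehat s}=\nu_\tau(\mathbb 1_{E_\tau}+J)+O(1/k)$. Hence $\widehat s=O(u/\sqrt k)$ and, by (C1),
$$\widehat y=\nu_\tau(\mathbb 1_{E_\tau}+J)+O(\varepsilon)=O(u/\sqrt k).$$
There are $O(u\sqrt k)$ points between $0$ and $\widehat y$, so they contribute $O(u^2/k)$ to the empirical moments of $y_\tau$. Expanding $(y_\tau-\widehat y)^j$ gives
$$\begin{aligned}
M^{(1)}/q_\tau&=\mu_1+\nu_\tau(y_\tau\mathbb 1_{E_\tau})-\widehat y+O(\varepsilon),\\
M^{(2)}/q_\tau^2&=\mu_2+\nu_\tau(y_\tau^2\mathbb 1_{E_\tau})-2\mu_1\widehat y+O(\varepsilon),\\
\widehat p&=p(x)+\nu_\tau\big((\delta-p(x))(\mathbb 1_{E_\tau}+J)\big)+O(\varepsilon).
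\end{aligned}$$
These relations bound $\widehat\theta-\theta$. Since $\sqrt k\,\varepsilon=o(1/u)$, Taylor's formula and the last expression in (5) give (9). As $\sigma$ is locally Lipschitz, $\widehat Z-Z=O(u^2/\sqrt k)=o(1/u)$. ∎

We need the same representation for $G=G_{\theta_n}$. Center the spatial coordinate at $x_0/h$ and, with $p=p(x_0)$, put
$$\nu^\circ(\xi\mathbb 1_E)=\Big(W(E),\ \int_EL\,dW,\ \int_EL^2dW,\ pW(E)+\sqrt{p(1-p)}\,W'(E)\Big).$$
These vectors are independent over disjoint sets and have the covariance of the limit model. The field with constant parameter $\theta(x_0)$ is $b_\tau^\circ\cdot\nu^\circ(\xi\mathbb 1_{E_\tau^\circ})$. Lemma 1 applies to $\nu^\circ$, and so does Lemma 2, by the inequalities of Dudley and Borell.

By Dudley's inequality on unit intervals of $s$ and scaling, the supremum of $e^{s/3}|W(B(z_0,r)\times(s,\infty))|$ over bounded $(z_0,r)$ and $s\ge-\eta$ has finite mean. It is thus at most $Ku$ outside an event of probability $Ke^{-u^2}$, and likewise for $W'$. Integration by parts in $s$ shows that, outside this event, the constant-parameter field is $Ku$-Lipschitz in its parameter. Hence
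$$\big|G(\tau)-b_\tau^\circ\cdot\nu^\circ(\xi\mathbb 1_{E_\tau^\circ})\big|\le Ku\,|\theta_n(x)-\theta(x_0)|. \tag{10}$$

Given a band and a Borel set $I\subset\mathbb T$, let $\mathcal E(Z,I)$ be the event that $Z$ leaves the band somewhere on $I$. The *level* of the band on $I$ is $\inf_I\min(g_+,-g_-)$. Lemmas 5 and 6 use $Z$ only through Lemma 4, so they also hold for $\widehat Z$.

**Lemma 5.** *Let $u\to\infty$, $u^2\le\ell$, and fix $R$. Let $I,I_1,I_2$ have $\rho$-diameter at most $R/u^2$, and let the band have level at least $u$ on them.*

1. *The probabilities of $\mathcal E(Z,I)$ and $\mathcal E(G,I)$ are $O(\Psi(u))$, and they differ by $o(\Psi(u))$.*
2. *If $\tau_i\in I_i$ and $\rho=\rho(\tau_1,\tau_2)\le R$, then*
$$\mathbb P\big(\mathcal E(Z,I_1)\cap\mathcal E(Z,I_2)\big)\le K\Psi(u)e^{-cu^2\rho},$$
*and the same holds for $G$.*

**Proof.** The idea is to separate the observations shared by all indices in $I$ from the others.

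*Decomposition.* Pick $\tau_1\in I$ and, for $K_1$ large, put
$$E_\pm=E\big(z_{\tau_1},\ r_1\pm K_1/u^2,\ v_{\tau_1}\mp K_1/u^2\big),\qquad N=E_+\setminus E_-,\qquad f=f_{\tau_1}\mathbb 1_{E_-}.$$
Condition (1) gives $u/\sqrt k=o(u^{-2})$. By Lemma 3, all the sets occurring in (9) for $\tau\in I$ thus lie between $E_-$ and $E_+$.

The set $N$ has two parts. The first lies above a spatial shell of volume $O(u^{-2})$. There, (C2) shows that integrals of $\xi\xi'$ agree with those of the limit model up to $o(u^{-2})$. The second is the product of the inner ball and an interval of $y$ of length $O(u^{-2})$. By (C2), replacing the inner ball by $B_{\tau_1}$ costs $o(u^{-2})$. Then (C1) at $\tau_1$ shows that a subinterval of length $t$ has mass $w_1t/a_{\tau_1}+o(u^{-2})$ and uncensored proportion $p(x_1)+o(1)$.

Consequently both parts of Lemma 2 apply to the process $\mathcal Y$ associated with $N$. In the coordinates $u^2(z_0-z_{\tau_1},r-r_1,v-v_{\tau_1})$, its covariance differs by $o(1)$ from that of its counterpart $\mathcal Y^\circ$. Along subsequences, both processes converge to the same continuous Gaussian process. Also
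$$u^2(1-\|f\|_2^2)=\operatorname{Var}\big(b_{\tau_1}\cdot\mathcal Y(z_{\tau_1},r_1,v_{\tau_1})\big)+o(1)=O(1). \tag{11}$$

On the event of Lemma 4, for $\tau\in I$,
$$u\big(Z(\tau)-\nu(f)\big)=u(b_\tau-b_{\tau_1})\cdot\nu(\xi\mathbb 1_{E_-})+b_\tau\cdot\mathcal Y(z_\tau,r,v_\tau)+O(\omega)+o(1), \tag{12}$$
where $\omega=u\sup_I\omega_\tau$. The variable $\omega$ is a function of $\mathcal Y$, is at most $2\sup|\mathcal Y|$, and tends to zero in probability. The right-hand side of (12) is bounded in absolute value by
$$\overline M=K(1+\sup|\mathcal Y|),$$
which has bounded exponential moments of every order. Since $N$ and $E_-$ are disjoint, $\mathcal Y$ is independent of $\nu(\xi\mathbb 1_{E_-})$.

*Part 1.* Take $x_0=x_1$. By (12), an exit through $g_+$ requires $\nu(f)>u-\overline M/u$. Apply the second bound of Lemma 1 conditionally on $\mathcal Y$. At a cost $o(\Psi(u))$, we may replace $\nu(\xi\mathbb 1_{E_-})$ on the right of (12) by $u\int\xi f\,d\lambda+o(u)$. Define
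$$M=\sup_{\tau\in I}\Big\{u^2(b_\tau-b_{\tau_1})\cdot\!\int\xi f\,d\lambda+b_\tau\cdot\mathcal Y(z_\tau,r,v_\tau)-u\big(g_+(\tau)-u\big)\Big\}\le\overline M .$$
Up to events of probability $o(\Psi(u))$, the upper exit event lies between the two events
$$\big\{\nu(f)>u-[M\pm(K\omega+o(1))]/u\big\}.$$
Condition on $\mathcal Y$ again. Use the equivalence in Lemma 1 for bounded arguments, and its first bound with uniform integrability for the rest. The upper exit probability is then
$$\Psi(u)\Big[e^{u^2(\|f\|_2^2-1)/2}\,\mathbb Ee^M+o(1)\Big]. \tag{13}$$

By Lemma 3, the error in (10) is $o(1/u)$ on $I$. So (13) holds for $G$ with the limit quantities. By Lemma 3 again, the rescaled index points, the vectors $b_\tau$ and the vectors $u^2(b_\tau-b_{\tau_1})$ differ uniformly by $o(1)$ from their limit counterparts. So does $\int\xi f\,d\lambda$, by (C2). Couple $\mathcal Y$ and $\mathcal Y^\circ$ through their common limit. Uniform integrability and (11) show that the two brackets in (13) differ by $o(1)$.

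Lower exits are treated in the same way. Exits on both sides require $\overline M\ge u^2$, which has probability $O(e^{-u^2})$. This proves part 1.

*Part 2.* We first show that
$$\|f_{\tau_1}\pm f_{\tau_2}\|_2^2\ge\int_{E_{\tau_1}\setminus E_{\tau_2}}f_{\tau_1}^2d\lambda+\int_{E_{\tau_2}\setminus E_{\tau_1}}f_{\tau_2}^2d\lambda\ge c\rho-K/u^2. \tag{14}$$
Compare the volumes and the first moments of the two rescaled balls. This shows that their symmetric difference has volume at least $c(\|z_{\tau_1}-z_{\tau_2}\|+|r_1-r_2|)$. By (C2), the middle term of (14) is at least a constant times that volume.

Next suppose $v_{\tau_1}\le v_{\tau_2}$. The set $\{X\in B_{\tau_1},\ v_{\tau_1}<y\le v_{\tau_2}\}$ lies in $E_{\tau_1}\setminus E_{\tau_2}$. Under the limit law,
$$\mathbb E\psi_\theta(0,\delta)^2=\frac{\varphi_\gamma(0)^2+\gamma^2\bar p}{p^2\sigma^2}\ge c,$$
because $\varphi_\gamma(0)$ vanishes only at $\gamma=1$ and $\sup_\Omega p<1$. By continuity in $y$ and (C1), this set contributes at least $c(v_{\tau_2}-v_{\tau_1})-K\beta$. Since $v_\tau^\circ$ is bi-Lipschitz in $w$, Lemma 3 now gives (14).

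Let $N_i$ and $\overline M_i$ be associated with $I_i$, and put $N=N_1\cup N_2$. By (12), a double exit implies, for one of the four functions $\bar f=(\pm f_{\tau_1}\pm f_{\tau_2})/2$, that
$$\nu(\bar f\mathbb 1_{N^c})>u-M'/u,\qquad M'=K(\overline M_1+\overline M_2)+u|\nu(\bar f\mathbb 1_N)|.$$
The variable $M'$ is independent of $\nu(\bar f\mathbb 1_{N^c})$, and $\mathbb Ee^{M'}\le K$ by Lemma 2 and Hölder's inequality. The parallelogram law and (14) give $\|\bar f\|_2^2\le1-c\rho+K/u^2$.

If $\|\bar f\mathbb 1_{N^c}\|_2^2\ge1/2$, the first bound of Lemma 1 gives the result. Otherwise Chernoff's bound gives $Ke^{-3u^2/4}$. This term and the exceptional probability $Ke^{-u^2}$ are absorbed by decreasing $c$, since $\rho\le R$.

For $G$, use (10) to freeze the parameter at $\theta(x_i)$ on $I_i$, and let $f_{\tau_i}$ be the corresponding integrand against $(W,W')$. These integrands have norm one, are supported on $B(x_i/h,r_i)\times(s_{\tau_i},\infty)$, and satisfy (14) for the same reasons. The rest of the argument is identical. ∎

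**Lemma 6.** *For every $R$ there is $\varepsilon_n\to0$ such that, for all bands and all Borel sets $I$ of $\rho$-diameter at most $R$,*
$$\big|\mathbb P(\mathcal E(Z,I))-\mathbb P(\mathcal E(G,I))\big|\le\varepsilon_n\big[\mathbb P(\mathcal E(G,I))+h^d\big].$$

**Proof.** Let $u$ be the level on $I$, so that $\mathbb P(\mathcal E(G,I))\ge\Psi(u)$. Along subsequences there are three cases.

*Case 1: $u$ is bounded above.* It suffices to show that the difference tends to zero. We may assume that $\theta(x_0)$ converges. By (C2), both parts of Lemma 2 apply at scale $1$ on a compact interval of thresholds surrounding the $v_\tau$. Combine this with Lemma 3, with Lemma 4 at level $\sqrt\ell$, and with (10) at a slowly increasing level. After coupling, $Z$ and $G$ are both within $o_{\mathbb P}(1)$, uniformly on $I$, of one continuous unit-variance Gaussian field $G_\infty$ on a fixed compact set.

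Cover this compact set by finitely many pieces, each with a point $\tau_*$ such that $\operatorname{Cov}(G_\infty(\tau),G_\infty(\tau_*))\ge1/2$ on the piece. Regress the field on $G_\infty(\tau_*)$ and condition on the residual. The supremum of $G_\infty-g_+$ over the part of $I$ in that piece, when finite, is then an increasing function of $G_\infty(\tau_*)$ with slope at least $1/2$. It lies in $[-\varepsilon,\varepsilon]$ with probability at most $K\varepsilon$, whatever $g_+$ and $I$ are. The same holds for $g_--G_\infty$. A perturbation of size $o_{\mathbb P}(1)$ therefore changes exit probabilities by $o(1)$.

*Case 2: $u>\sqrt\ell$.* Cover $I$ by $O(\ell^{d+2})$ cells of side $1/\ell$. By Lemma 5 at level $\sqrt\ell$, both probabilities are $O(\ell^{d+2}e^{-\ell/2})=o(h^d)$.

*Case 3: $u\to\infty$ and $u\le\sqrt\ell$.* Partition $I$ by a lattice of side $u^{-2}$ in $(x/h,r,w)$, and let $u_i$ be the level on cell $i$. Discard the cells with $u_i>u^*:=(u+1)\wedge\sqrt\ell$. For either field, they contribute at most
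$$Ku^{2d+4}\Psi(u^*)=o(\Psi(u)+h^d).$$
Order the remaining cells, let $A_i$ be their exit events for either field, and put $P_*=\sum_i\Psi(u_i)$. By part 2 of Lemma 5,
$$\mathbb P(A_i\cap A_j)\le K\big(\Psi(u_i)+\Psi(u_j)\big)e^{-c|i-j|}, \tag{15}$$
where $|i-j|$ is the lattice distance. For each fixed $m$, it follows that
$$0\le\sum_i\mathbb P\Big(A_i\setminus\bigcup_{j<i,\ |j-i|\le m}A_j\Big)-\mathbb P\Big(\bigcup_iA_i\Big)\le Ke^{-cm}P_* .$$
Each summand is a difference of two exit probabilities over sets of diameter $O(m/u^2)$. By part 1 of Lemma 5, its values for $Z$ and $G$ differ by $o(1)\sum_{|j-i|\le m}\Psi(u_j)$, uniformly in $i$. Letting $n\to\infty$ and then $m\to\infty$, the two union probabilities differ by $o(P_*)$.

Finally, $\mathbb P(A_i)\ge\Psi(u_i)$ for $G$. The Cauchy–Schwarz inequality and (15) give
$$\mathbb P(\mathcal E(G,I))\ge\frac{(\sum_i\mathbb P(A_i))^2}{\sum_{i,j}\mathbb P(A_i\cap A_j)}\ge cP_*,$$
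which concludes the proof. ∎

**Proof of Theorem 2.** *Part 1, Poisson sample.* Partition $\mathbb T$ into $O(h^{-d})$ sets $I_j$ according to a lattice of side $h$ in $x$. There is a fixed $m$ such that, for each field, groups of cubes separated by $m$ rows of cubes are independent. Put $\pi_j=\mathbb P(\mathcal E(G,I_j))$.

Suppose $\sum_j\pi_j\to\infty$. Then the sum diverges over some residue class modulo $m+1$, and by Lemma 6 so does the corresponding sum for $Z$. By independence, both exit probabilities tend to one.

Suppose instead that $\sum_j\pi_j\le K$. Divide the lattice into boxes separated by corridors of width $m$, with period $R$. Averaging over translations, we can place the corridors so that their $\pi_j$ sum to at most $K/R$. By Lemma 6, the corresponding sum for $Z$ is at most $K/R+o(1)$. The boxes are independent. So the probabilities of no exit in any box differ by at most the sum of the differences over the boxes, which is at most $K\varepsilon_n$ by Lemma 6. Let $n\to\infty$ and then $R\to\infty$.

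If $D=1$, every constant-parameter field has the law of $G_0$. Lemmas 5 and 6, and the argument just given, then apply to $G_0$, with no need for (10).

*Part 1, original sample.* Let
$$\mathcal T=\{\overline F_T(T|X)\le e^\eta/\textstyle\inf_\Omega t_x\}.$$
The total variation distance between a binomial$(n,\pi)$ law and the Poisson law with the same mean is at most $\pi$ [1]. Hence the restrictions to $\mathcal T$ of the sample and of $\Pi$ can be coupled so as to coincide with probability at least $1-\mathbb P(\mathcal T)\to1$.

Apply Lemma 4 with $u=\sqrt\ell$ around $O(h^{-d})$ points $x_0$ whose balls cover $\Omega$. The exceptional probability is $O(h^{-d}e^{-\ell})\to0$. Otherwise, every $B_\tau$ contains more than $k_\tau$ points in the region $\{y>-3\eta/4\}$, which lies in $\mathcal T$. The two samples then give the same fields. This proves part 1, and also shows that
$$\sup_{\mathbb T}|\widehat\theta(\tau)-\theta(x)|\le K\sqrt{\ell/k}=o(1/\ell) \tag{16}$$
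with probability tending to one.

*Part 2.* Pass to a subsequence along which $k\le K\ell^3$. Take $u=c_1k^{1/6}$, with $c_1\le c_0$ so small that $u^2\le\ell/3$. Then $m:=\lfloor1/\Psi(u)\rfloor=o(h^{-d})$, whereas $\Omega$ contains at least $ch^{-d}$ points with disjoint balls $B(x,h)$.

By the remarks after Theorem 1 and compactness, there is $\varepsilon>0$ such that $\kappa\le-c$ where $\gamma_T\le\varepsilon$, and $\kappa-\widetilde\kappa\ge c$ where $\gamma_T\ge\varepsilon$. At each point, Theorem 1 thus shows that one of $Z,-Z,\widehat Z,-\widehat Z$ exceeds $u$ with probability at most $a\Psi(u)$, for a fixed $a<1$. The same choice works at a quarter of the points at least. If $\gamma_T\le0$, the choice $Z$ works at all of them. Keep $m$ such points.

For the Poisson sample, the estimators at these points are independent. The probability that the chosen statistic is at most $u$ at all of them is at least
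$$(1-a\Psi(u))^m\to e^{-a}.$$
For the Gaussian field it is $(1-\Psi(u))^m\to e^{-1}<e^{-a}$.

To return to the original sample, use the coupling above on the union over the $m$ points of
$$\{X\in B(x,h),\ \overline F_{T,h}(T|x)\le e^\eta/t_x\}.$$
This union has probability at most $e^\eta/\inf_\Omega t_x\to0$. Each of its parts contains more than $k$ observations, outside an event of total probability at most $me^{-ck}\to0$. The gap between $e^{-a}$ and $e^{-1}$ therefore persists. ∎

**Proof of Corollary 1.** Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{\mathbb T}|G_\theta|$. This supremum has a continuous law, by the regression argument in Case 1 of Lemma 6.

By Theorem 2, $\mathfrak d(G_{\theta_n},G_\theta)\to0$ uniformly over the functions $\theta_n$ within distance $K\sqrt{\ell/k}$ of $\theta$. With (16), for each small $\varepsilon>0$ we get $c_{\alpha+\varepsilon}\le\widehat c_\alpha\le c_{\alpha-\varepsilon}$ with probability tending to one. Applying (3) to these two constant bands and letting $\varepsilon\to0$ gives the coverage statement.

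By Lemma 5, $\mathbb P(\sup_{\mathbb T}|G_\theta|>u)\le Kh^{-d}u^{2d+4}\Psi(u)$ when $u\to\infty$ and $u^2\le\ell$. If $\Omega$ has nonempty interior, the field also contains $ch^{-d}$ independent standard normal variables. These two facts give $c_\alpha\sim\sqrt{2d\log(1/h)}$. ∎

**Proof of Proposition 1.** *Part 1.* Omit $x$, write $t=t_x$ and $\gamma=\gamma_T(x)$, and take $q=a_T(t)/U_T(t)$. We use two consequences of the second-order condition. By [14, Theorem 2.3.6], for every $\varepsilon>0$ and uniformly in $s\ge-1$,
$$\frac{U_T(te^s)-U_T(t)}{a_T(t)}=\int_0^se^{\gamma v}dv+O\big(|A_T(t)|e^{(\gamma_++\varepsilon)s}\big).$$
By [14, Lemma B.3.16], $|A_T(t)|+|q-\gamma_+|=O(|Q_T(t)|)$.

Let $-1\le s\le2\log k$ and take $\varepsilon$ small. If $\gamma>0$, these relations give $U_T(te^s)/U_T(t)=e^{\gamma s}(1+O(|Q_T(t)|e^{\varepsilon s}))$, where the error tends to zero. If $\gamma\le0$, use $q^{-1}\log(1+qv)=v+O(qv^2)$. In both cases
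$$\frac1q\log\frac{U_T(te^s)}{U_T(t)}=L_\gamma(s)+O\big(|Q_T(t)|e^{s/8}\big).$$

Let $\beta$ be a large multiple of (4). Choose $\eta<\min(1/2,\eta_0/2,\log(1+\eta_0))$. Let $\ell\to\infty$ so slowly that $\ell\le\eta\log k$ and $\sqrt{k\ell}\,\beta\to0$. Then $[te^{-\eta},te^S]$ lies in the range of the suprema in (4), and $\beta e^{S/8}\le\beta k^{1/4}\to0$. This gives (C1).

*Part 2.* Take $q_\tau=q(t_\tau|x)$. We have $1\le t_\tau/t_x\le K$, so $q_\tau$ is of the same order as $q(t_x|x)$. The second bound gives
$$q(t_\tau e^s|x)/q_\tau=\exp\big((\gamma_T(x)_-+O(\varepsilon_n))s\big),$$
and $\varepsilon_nS^2\to0$. Integrating and using the third bound,
$$\frac1{q_\tau}\log\frac{U_T(t_\tau e^s|x')}{U_T(t_\tau|x)}=L_{\gamma_T(x)}(s)+O\big(\varepsilon_n(1+s^2)\big)$$
for $x'\in B(x,Rh)$ and $-\log2\le s\le S$. A quantile of a mixture lies between the infimum and the supremum of the corresponding quantiles of its components. The same expansion thus holds with $U_{T,h_\tau}(t_\tau e^s|x)$ in the numerator. This proves the conditions on quantiles in (C1) and (C2).

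Since $\eta<\log2$, the expansion also shows that $U_{T,h_\tau}(t_\tau e^s|x)\ge U_T(t_x/2|x')$ for $s\ge-\eta$ and $x'\in B_\tau$. Finally, $p_{h_\tau}(t|x)$ is an average of the values $p(t|x')$ over $x'\in B_\tau$. The fourth bound therefore gives the remaining conditions. ∎
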